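# The Size of Semidefinite Programs for Scaling Matrices to Prespecified Row Sums and Column Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonnegative matrix can be scaled to given row and column sums by minimizing a bilinear form under two product constraints. This problem becomes convex in logarithmic variables. We determine the cost of using instead a semidefinite program in which the matrix enters only as the cost vector or only as the right-hand side.

In the doubly stochastic case, the smallest such program that gives the minimum for every positive $n\times n$ matrix has size asymptotic to an explicit sum of three binomial coefficients, of order $(27/4)^{n/3}/\sqrt n$. The lower bound persists when any fixed multiplicative error is allowed. For arbitrary integer row and column sums, none exceeding $1/K$ of their total, the size is at least $2^{K^{\Omega(1)}}$.

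In contrast, for a fixed scalable zero pattern and nonzero entries in $[1,\kappa]$, we construct a second-order cone program which gives the scaling exactly. Its size is polynomial in the dimensions and in the logarithms of $\kappa$ and of the total.

## 1. INTRODUCTION

An $(r,c)$-scaling of a nonnegative matrix $A$ is a matrix $XAY$ with row sums $r$ and column sums $c$, where $X$ and $Y$ are positive diagonal matrices. Building on Marshall and Olkin (1968), Rothblum and Schneider (1989) proved that finding one is equivalent to minimizing $x^TAy$ over the positive vectors with $\prod x_i^{r_i}=\prod y_j^{c_j}=1$. They made this program convex by taking logarithms. They also showed by a $2\times2$ example that rational data may have an irrational scaling, so no linear program with rational coefficients can take its place.

For integer $r$ and $c$ the problem is nevertheless algebraic; see Rowland and Wu (2024) and Colbrook and Stepaniants (2026) for explicit equations in the case of constant sums. One may therefore hope to replace the logarithms by linear matrix inequalities. For $2\times2$ doubly stochastic scaling this is easy. The program

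$$\min\ \sum A_{ij}Z_{ij}\qquad\text{s.t.}\qquad \begin{pmatrix}Z_{11}&1\\1&Z_{22}\end{pmatrix}\succeq0,\quad \begin{pmatrix}Z_{12}&1\\1&Z_{21}\end{pmatrix}\succeq0$$

has the correct value $2\sqrt{A_{11}A_{22}}+2\sqrt{A_{12}A_{21}}$ for every positive $A$. At its optimum, $(A_{ij}Z_{ij})$ is a multiple of the scaling.

We find how far this example extends. If one program is to serve for all positive $n\times n$ matrices, its size must grow like $1.889\ldots^n/\sqrt n$, and we determine the least size up to a factor $1+o(1)$. A superpolynomial bound holds for all sufficiently spread out row and column sums. On the other hand, if the program may depend on the zero pattern and on a bound for the entries, then polynomially many $2\times2$ matrix inequalities solve the scaling problem exactly.

Strong lower bounds on the size of semidefinite programs are known for the polytopes of hard combinatorial problems, by Lee, Raghavendra, and Steurer (2015) and Kothari and Lin (2026). They are also known for the nonbipartite perfect matching polytope, by OpenAI (2026). The polytope behind our problem is that of the doubly stochastic matrices, which has at most $n^2$ facets, and the obstruction is of a different kind. The work closest to our method is that of Bodirsky, Kummer, and Thom (2022), on the existence of semidefinite representations, and that of Reznick (1989), on sums of squares.

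Section 2 fixes notation. Section 3 contains the theorems, each followed by a comparison with earlier work, and Section 4 contains the proofs. Two general facts are proved in the Appendix.

## 2. NOTATION AND CONVENTIONS

We write $\langle n\rangle=\{1,\dots,n\}$. The vector of ones is $e$, the unit vectors are $e^i$, and their convex hull in $R^n$ is $\Delta_n$. The relations $A\geqslant0$ and $A\gg0$ mean that all entries are nonnegative and positive, respectively. The set of positions of the nonzero entries is $\operatorname{supp}A$. We regard subsets of $\langle m\rangle\times\langle n\rangle$ as bipartite graphs.

For symmetric matrices, $Q\succeq0$ means that $Q$ is positive semidefinite, and $M\bullet Q$ is the trace of $MQ$. The *size* of a semidefinite program is the sum of the orders of its matrix inequalities, a scalar inequality having order one. Variables and linear equations are not counted, and coefficients may be arbitrary real numbers. If all orders are at most two, the program is a *second-order cone program*.

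Throughout, $r\in R^m$ and $c\in R^n$ have positive integer coordinates, $e^Tr=e^Tc=S$, and $mn>1$.

## 3. THE MAIN RESULTS

For a nonnegative $m\times n$ matrix $A$, let $v(A)$ be the infimum in

$$\text{Program I:}\qquad \min\ x^TAy\qquad\text{s.t.}\qquad \prod_{i=1}^m x_i^{r_i}=\prod_{j=1}^n y_j^{c_j}=1,\quad x\gg0,\quad y\gg0 .$$

We use two results of Rothblum and Schneider (1989, Theorems 1–4), whose Program II is the logarithmic form of Program I.

**(F1)** Suppose that some nonnegative matrix with the same support as $A$ has row sums $r$ and column sums $c$. Then Program I has an optimal solution $(x^*,y^*)$, and the unique $(r,c)$-scaling of $A$ is given by
$$B_{ij}=S\,A_{ij}x_i^*y_j^*/v(A).$$

**(F2)** We have $v(A)>0$ if and only if some nonnegative matrix with support contained in $\operatorname{supp}A$ has row sums $r$ and column sums $c$.

A *model of size $N$* is an affine space $\mathcal L$ of triples $(A,t,Q)$, where $A\in R^{m\times n}$, $t\in R$, and $Q$ is symmetric of order $N$. Its value at $A$ is

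$$v_{\mathcal L}(A)=\sup\{t:(A,t,Q)\in\mathcal L\text{ for some }Q\succeq0\}.$$

The model is *exact* if $v_{\mathcal L}(A)=v(A)$ for all $A\gg0$. It is *approximate* if, for some finite $C\geqslant 1$,

$$v(A)/C\leqslant v_{\mathcal L}(A)\leqslant v(A)\qquad\text{for all }A\gg0. \tag{3.1}$$

The constant $C$ may depend on $m,n,r,c$ in any way.

Models include the semidefinite maximization problems whose right-hand sides are affine in $A$. They also include, with no change of size, the programs

$$\min\ \sum A_{ij}Z_{ij}(w)\qquad\text{s.t.}\qquad L(w)\succeq0, \tag{3.2}$$

where $Z$ and $L$ are fixed affine maps. Indeed, by Theorem A.1 we may take the triples for which $\sum A_{ij}Z_{ij}(w)-t=Q\bullet L(w)$ for all feasible $w$.

Put

$$T(n)=\binom n{\lfloor n/3\rfloor}+\binom n{\lfloor (n+1)/3\rfloor}+\binom n{\lfloor (n+2)/3\rfloor}.$$

This number has order $(27/4)^{n/3}/\sqrt n$, and $(27/4)^{1/3}=1.889\ldots$.

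**THEOREM 1 (Doubly stochastic scalings).** *Let $m=n$ and $r=c=e$, with $n$ sufficiently large.*

(a) *Every approximate model has size at least $T(n)$.*

(b) *There is an exact model of size $T(n)+O(1.57^n)$.*

That exact models exist at all follows from known ideas: weighted geometric means have second-order cone representations, and so do sums of nonnegative circuit polynomials. See Ben-Tal and Nemirovski (2001) and Averkov (2019), who raised the question of the size of representations of such sums. Wang (2024) studied optimal representations of a single geometric mean within a restricted class. We know of no earlier superpolynomial lower bound for Program I.

When $r=c=e$, many partial sums of $r$ equal partial sums of $c$, and such equalities play a special role in the existence theorem of Rothblum and Schneider. The next result shows that removing them does not lead to small models.

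**THEOREM 2 (General row and column sums).** *There are absolute constants $\varepsilon>0$ and $K_0$ with the following property. If $K\geqslant K_0$ and no coordinate of $r$ or $c$ exceeds $S/K$, then every approximate model has size at least $2^{K^\varepsilon}$.*

For example, the theorem applies with $K=n$ to $n\times(n+1)$ matrices with constant row sums and constant column sums. The proof turns a model into a monotone Boolean circuit for the condition in (F2). It then uses the following theorem of Cavalar, Göös, Riazanov, Sofronova, and Sokolov (2025), which improves the superpolynomial bound of Razborov (1985).

**(F3)** For some $\delta>0$ and all large $k$, every circuit of binary AND and OR gates that decides whether a bipartite graph on $k+k$ vertices has a perfect matching has at least $2^{k^\delta}$ gates.

Both lower bounds use matrices whose entries have arbitrarily large ratios. Our last result shows that they must.

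**THEOREM 3 (Exact programs for bounded entries).** *Let $E$ be the support of some nonnegative matrix with row sums $r$ and column sums $c$, and let $\kappa\geqslant1$. Put $\ell=2$ if $E=\langle m\rangle\times\langle n\rangle$, and $\ell=\min\{m,n\}$ otherwise. There is a second-order cone program of the form* (3.2), *of size*

$$O\big(|E|\,\ell\log(2\kappa S)\big),$$

*whose constraints depend only on $r,c,E,\kappa$ and have coefficients from a fixed finite set of rationals, with the following property. For every $A$ with support $E$ and nonzero entries in $[1,\kappa]$, the minimum is attained and equals $v(A)$. Further, at every optimal solution, $(S A_{ij}Z_{ij}/v(A))$ is the $(r,c)$-scaling of $A$.*

Thus every solvable scaling problem with integer data is solved exactly by a second-order cone program whose size is polynomial in the length of the data. Repeated square roots are a known way to approximate the logarithm by matrix inequalities; see Fawzi, Saunderson, and Parrilo (2019). We add inequalities which act as an exact penalty, so that no error remains.

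## 4. PROOFS

The feasible set $\Omega$ of Program I is a group under coordinatewise multiplication. Deleting $x_m$ and $y_n$ identifies it, semialgebraically, with the positive orthant of $R^d$, where $d=m+n-2$. We write its elements as $\zeta=(x,y)$.

Each monomial with rational exponents on this orthant has a unique expression $\prod x_i^{p_i}\prod y_j^{q_j}$ with $p,q$ rational and $e^Tp=e^Tq=1$. The correspondence between exponents in $\mathbb Q^d$ and pairs $(p,q)$ is affine, and we identify the two. The monomials $x_iy_j$ correspond to the vertices $(e^i,e^j)$ of $\Delta_m\times\Delta_n$. The constant $1$ corresponds to

$$z=(r/S,\ c/S),$$

which is not a vertex.

Fix $\omega\in R^d$ with coordinates linearly independent over $\mathbb Q$. For $\tau\geqslant1$ put $\tau^\omega=(\tau^{\omega_1},\dots,\tau^{\omega_d})\in\Omega$.

Bodirsky, Kummer, and Thom (2022), following Scheiderer (2018), showed that a semidefinite representation of the nonnegative polynomials with a given support forces them to be sums of squares of polynomials with fractional exponents. Our first lemma uses their ingredients, leading terms and Hadamard products, and keeps count of the monomials.

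**LEMMA 1.** *Let $M$ be a semialgebraic map from $\Omega$ to the positive semidefinite matrices of order $N'$. There is a set $\mathcal E\subset\mathbb Q^d$ of at most $N'$ exponents with the following property. Suppose that $\tau_\nu\to\infty$, $Q_\nu\succeq0$, and*

$$M(\tau_\nu^\omega\zeta)\bullet Q_\nu\to f(\zeta)\in R\qquad\text{for every }\zeta\in\Omega. \tag{4.1}$$

*Then $f$ is a sum of squares of linear combinations of the monomials $\zeta^{\beta/2}$, $\beta\in\mathcal E$.*

*Proof.* For $\xi\in R^{N'}$ apply Theorem A.2 to $g_\xi=\xi^TM\xi$. Define the degree of $\xi$ to be $-\infty$ in case (a) of that theorem and $\omega^T\gamma$ in case (b). Since $g_{\xi+\eta}\leqslant2g_\xi+2g_\eta$, the vectors whose degree does not exceed a given bound form a subspace. These subspaces form a finite chain. After a constant congruence, which can be absorbed in the $Q_\nu$, each of them is spanned by unit vectors. A nontrivial combination of unit vectors of one finite degree then has that same degree.

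If $e^i$ has degree $-\infty$, then for each $\zeta$ the $i$th row and column of $M(\tau^\omega\zeta)$ vanish for large $\tau$. We delete these rows and columns, which does not affect (4.1). For the remaining indices, let $\beta_i$ be the exponent that Theorem A.2 assigns to $M_{ii}$. Put $\mathcal E=\{\beta_i\}$ and $D(\zeta)=\operatorname{diag}(\zeta^{\beta_i/2})$.

We have $M_{ij}^2\leqslant M_{ii}M_{jj}$, and $\gamma\mapsto\omega^T\gamma$ is injective on $\mathbb Q^d$. Hence Theorem A.2, applied to each entry, gives a constant matrix $H\succeq0$ such that

$$M_\tau(\zeta):=D(\tau^\omega)^{-1}M(\tau^\omega\zeta)D(\tau^\omega)^{-1}\ \longrightarrow\ M_\infty(\zeta):=D(\zeta)HD(\zeta).$$

By our choice of basis, the principal submatrix of $H$ on each set $\{i:\beta_i=\beta\}$ is positive definite.

The matrices $M_\infty(\zeta)$ have no common nonzero null vector. To see this, write such a vector as $\sum_\beta\xi_\beta$, with $\xi_\beta$ supported on $\{i:\beta_i=\beta\}$. Then $\sum_\beta\zeta^{\beta/2}H\xi_\beta=0$ for all $\zeta$. Distinct monomials are linearly independent, so $H\xi_\beta=0$, and hence $\xi_\beta=0$, for each $\beta$. It follows that some finite sum $\sum_sM_\infty(\zeta_s)$ is positive definite.

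Put $Q'_\nu=D(\tau_\nu^\omega)Q_\nu D(\tau_\nu^\omega)\succeq0$. By (4.1), the numbers $\sum_sM_{\tau_\nu}(\zeta_s)\bullet Q'_\nu$ converge. Therefore the $Q'_\nu$ are bounded. If $Q$ is a limit point, then

$$f(\zeta)=M_\infty(\zeta)\bullet Q=\sum_{i,j}H_{ij}Q_{ij}\,\zeta^{\beta_i/2}\zeta^{\beta_j/2}.$$

The matrix $(H_{ij}Q_{ij})$ is positive semidefinite by Schur's product theorem, and the conclusion follows. ∎

For $G\subseteq\langle m\rangle\times\langle n\rangle$ let $V_G=\{(e^i,e^j):(i,j)\in G\}$. By (F2), a nonnegative matrix $A$ with support $G$ has $v(A)>0$ exactly when $z\in\operatorname{conv}V_G$.

Adapting a definition of Reznick (1989), call a finite set $U$ *$G$-mediated* if $z\in U$ and every point of $U\setminus V_G$ is the midpoint of two distinct points of $U$. The extreme points of such a set lie in $V_G$, so

$$U\subseteq\operatorname{conv}V_G. \tag{4.2}$$

**LEMMA 2.** *Suppose that there is an approximate model of size $N$. Then there is a set $\mathcal B$ of at most $N$ points of $\Delta_m\times\Delta_n$, none a vertex, such that $\mathcal B\cup V_G\cup\{z\}$ contains a $G$-mediated set whenever $z\in\operatorname{conv}V_G$.*

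*Proof.* Let $\mathcal S=\{(A,t,Q)\in\mathcal L:Q\succeq0,\ A\geqslant0\}$. This set is defined in $\mathcal L$ by the inequality $Q\oplus\operatorname{diag}(A_{ij})\succeq0$, of order $N+mn$. It is convex and has points with $A\gg0$, so those points are dense in it.

By (3.1), the function $x^TAy-t$ is therefore nonnegative on $\mathcal S$ for every $\zeta=(x,y)\in\Omega$. Its infimum is zero, because $\mathcal S$ has points with $t>0$ and $A$ arbitrarily small. Theorem A.1 gives $M(\zeta)\succeq0$ with

$$x^TAy-t=M(\zeta)\bullet\big(Q\oplus\operatorname{diag}(A_{ij})\big)\qquad\text{for all }(A,t,Q)\in\mathcal S. \tag{4.3}$$

Choose the solution of least Frobenius norm. It is unique, so $M$ is semialgebraic by the Tarski–Seidenberg theorem. Let $\mathcal E$ be given by Lemma 1, so that $|\mathcal E|\leqslant N+mn$.

Suppose that $z\in\operatorname{conv}V_G$, and let $A$ be the zero-one matrix with support $G$. Then $v(A)>0$. Write $\tau^\omega=(x(\tau),y(\tau))$ and define the positive matrix

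$$A(\tau)_{ij}=\frac{A_{ij}+1/\tau}{x(\tau)_i\,y(\tau)_j}.$$

Since $\Omega$ is a group, $v(A(\tau))=v(A+ee^T/\tau)$. By (3.1) there are points $(A(\tau),t(\tau),Q(\tau))\in\mathcal S$ with

$$v(A)/(2C)\leqslant t(\tau)\leqslant v(A+ee^T).$$

Use these points in (4.3), with $\tau^\omega\zeta$ in place of $\zeta$. The left side becomes $x^T(A+ee^T/\tau)y-t(\tau)$. Along a sequence $\tau_\nu\to\infty$ it tends to $f=x^TAy-t$ for some $t>0$. By Lemma 1,

$$\sum_{(i,j)\in G}x_iy_j-t=\sum_s\Big(\sum_{\beta\in\mathcal E}g_{s\beta}\,\zeta^{\beta/2}\Big)^2 .$$

We now compare coefficients, as in Reznick (1989). Let $U_0$ be the set of $\beta$ for which some $g_{s\beta}\ne0$. If $\beta\in U_0$ is not the midpoint of two distinct points of $U_0$, then its coefficient on the right is $\sum_sg_{s\beta}^2>0$, and so $\beta\in V_G$. The coefficient at $z$ is negative, so $z$ is such a midpoint. Thus $U_0\cup\{z\}$ is $G$-mediated.

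Finally take $G=\langle m\rangle\times\langle n\rangle$. Every vertex has a nonzero coefficient, so it is the midpoint of two points of $U_0$, possibly equal. By (4.2) both points equal that vertex. Hence $\mathcal E$ contains all $mn$ vertices, and we may let $\mathcal B$ consist of the other points of $\mathcal E$ that lie in $\Delta_m\times\Delta_n$. ∎

For $p\in\Delta_n$, let $\rho(p)$ be the number of distinct vectors obtained by permuting the coordinates of $p$.

*Proof of Theorem 1(a).* We show that each permutation needs points of $\mathcal B$ which few other permutations can use. Counting of this kind is familiar from lower bounds for monotone computation of the permanent; see Jerrum and Snir (1982).

For $p\in\Delta_n$, choose a most frequent value $\mu(p)$ among its coordinates. Let $k(p)$ be the number of coordinates with a different value. Then

$$\rho(p)\geqslant\binom n{\min\{k(p),\lfloor n/2\rfloor\}}. \tag{4.4}$$

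This is clear if $k(p)\leqslant n/2$. Otherwise the list of multiplicities is majorized by $(\lceil n/2\rceil,\lfloor n/2\rfloor,0,\dots,0)$, and (4.4) follows from the convexity of $\log j!$.

Let $\pi$ be a permutation, let $G$ be its graph, and let $U_\pi$ be the $G$-mediated set given by Lemma 2. By (4.2), its points $(p,q)$ satisfy

$$q_{\pi(i)}=p_i,\qquad i=1,\dots,n, \tag{4.5}$$

so we may name them by $p$ alone. We have $\mu=1/n$ at $z$ and $\mu=0$ at the vertices.

Among the points of $U_\pi$ that maximize $\mu$, choose a point $p$ of largest Euclidean norm. It is not a vertex, so $p=(p'+p'')/2$ with distinct $p',p''\in U_\pi$. One of $p',p''$ has larger norm than $p$, and hence does not maximize $\mu$. Thus

$$\mu(p)>\tfrac12\big(\mu(p')+\mu(p'')\big).$$

Consequently there is no index at which all three vectors take their chosen values, and so

$$k(p)+k(p')+k(p'')\geqslant n. \tag{4.6}$$

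We deduce that, for large $n$,

$$\sum_{u\in U_\pi\cap\mathcal B}\rho(u)\geqslant T(n). \tag{4.7}$$

Any point of $U_\pi$ with $k\geqslant2$ lies in $\mathcal B$. If one of the three terms in (4.6) is at least $2n/5$, then (4.4) gives (4.7), since $\binom n{\lceil 2n/5\rceil}\geqslant T(n)$ for large $n$. Otherwise all three terms lie between $n/5$ and $2n/5$, so all three points lie in $\mathcal B$. For large $n$ the sequence $\binom nk$ is increasing and convex on $0\leqslant k\leqslant2n/5$. The sum of the three binomial coefficients is therefore smallest when the arguments are as equal as possible and add up to $n$. This again gives (4.7).

A fixed point $(p,q)$ satisfies (4.5) for at most $n!/\rho(p)$ permutations. Summing (4.7) over $\pi$ gives $n!\,T(n)\leqslant n!\,|\mathcal B|\leqslant n!\,N$. ∎

For part (b) we construct a mediated set in which three points account for almost all of the sum in (4.7).

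**LEMMA 3.** *For $n\geqslant6$ there is a finite set $F$ of rational points of $\Delta_n$, containing $e/n$, such that each point of $F$ other than a unit vector is the midpoint of two distinct points of $F$, and*

$$\sum_{p\in F}\rho(p)\leqslant T(n)+O(1.57^n).$$

*Proof.* Let $k=\lfloor(n+1)/3\rfloor$. Split $\langle n\rangle$ into intervals $I_1,\dots,I_4$ of sizes $k,k,k_3,k_4$, where $|k_3-k_4|\leqslant1$. Let $u_a$ be the uniform probability vector on $I_a$. Put $u_0=(u_1+u_2)/2$ and $\bar u=e/n$. Then

$$\rho(u_0)+\rho(u_1)+\rho(u_2)=T(n).$$

We place in $F$ the points $u_0,u_1,u_2$ and the two progressions

$$\bar u+\frac j{2k}(u_3-\bar u)\quad(0\leqslant j\leqslant2k),\qquad \bar u+\frac j{4k}(u_4-\bar u)\quad(-k_4\leqslant j\leqslant4k).$$

Each interior term is the midpoint of its neighbors, and $\bar u$ is an interior term of the second progression. We have

$$2k(u_0-\bar u)+k_3(u_3-\bar u)+k_4(u_4-\bar u)=0.$$

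Hence the term $j=-k_4$ of the second progression is the midpoint of $u_0$ and the term $j=k_3$ of the first. These two points are distinct, as they differ on $I_3$.

It remains to provide for $u_1,\dots,u_4$. For a real interval $Y\subseteq[0,n]$ define $u(Y)\in\Delta_n$ by

$$u(Y)_i=\frac{\operatorname{length}(Y\cap[i-1,i])}{\operatorname{length}(Y)}.$$

For each $a$ let $s=|I_a|$. Start from the union of the cells $[i-1,i]$, $i\in I_a$, and bisect all intervals through $\lceil\log_2s\rceil$ rounds. Place all the resulting vectors $u(Y)$ in $F$.

An interval that is bisected has length greater than one. Its halves therefore give distinct vectors, whose midpoint is $u(Y)$. A final interval has length at most one. Its vector is supported on at most two adjacent indices, and its coordinates are multiples of $1/s$. So we complete $F$ by adding the progressions

$$\big(je^i+(s-j)e^{i+1}\big)/s,\qquad 0\leqslant j\leqslant s,\quad i,i+1\in I_a.$$

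The set $F$ has $O(n^2)$ points. Consider any of them other than $u_0,u_1,u_2$. After at most two coordinates are set aside, the rest are equal, except for at most $n/6+1$ which share a second value. These points therefore contribute

$$O\Big(n^4\binom n{\lfloor n/6\rfloor+1}\Big)=O(1.57^n),$$

since $6/5^{5/6}<1.57$. ∎

*Proof of Theorem 1(b).* Let $\mathcal E$ consist of the pairs $(p,q)$ with $p\in F$ and $q$ a rearrangement of $p$. Then $|\mathcal E|=\sum_{p\in F}\rho(p)$. Let $\mathcal L$ be the linear space of triples $(A,t,Q)$ such that

$$x^TAy-t=\sum_{\beta,\beta'\in\mathcal E}Q_{\beta\beta'}\,\zeta^{\beta/2}\zeta^{\beta'/2}\qquad\text{on }\Omega .$$

Clearly $v_{\mathcal L}\leqslant v$. We must show that, for $A\gg0$, the function $x^TAy-v(A)$ is a sum of squares of elements of the span of the $\zeta^{\beta/2}$.

Fix a permutation $\pi$ and put $g_p=\prod_i(x_iy_{\pi(i)})^{p_i}$ for $p\in F$. These monomials have exponents in $\mathcal E$, and $g_{e/n}=1$. For each $p\in F$ other than a unit vector, choose distinct $p',p''\in F$ with midpoint $p$.

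Consider the random walk that starts at $e/n$, moves from $p$ to $p'$ or $p''$ with equal probabilities, and stops at the unit vectors. One of the two moves always increases the Euclidean norm, and $F$ is finite. Hence the walk stops in finite expected time. It is a martingale, so its final position is uniformly distributed on the unit vectors. If $\nu_p$ is the expected number of visits to $p$, then adding the expected increments of $g$ gives

$$f_\pi(x,y):=\frac1n\sum_ix_iy_{\pi(i)}-1=\sum_p\frac{\nu_p}2\Big(\sqrt{g_{p'}}-\sqrt{g_{p''}}\Big)^2 .$$

Representations of this type are due to Reznick (1989).

Let $(x^*,y^*)$ and $B$ be as in (F1). By Birkhoff's theorem, $B$ is a convex combination of permutation matrices, say with weights $\lambda_\pi$. Thus

$$x^TAy-v(A)=v(A)\sum_\pi\lambda_\pi f_\pi(x/x^*,\,y/y^*),$$

where division is coordinatewise. This substitution only multiplies each monomial by a constant, so the right side is a sum of squares of the required kind. ∎

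*Proof of Theorem 2.* Given an approximate model of size $N$, let $\mathcal B$ be as in Lemma 2 and put $\mathcal B'=\mathcal B\cup\{z\}$. For a graph $G$ define $U^0=V_G\cup\mathcal B'$ and

$$U^{s+1}=V_G\cup\{u\in\mathcal B':u\text{ is the midpoint of two distinct points of }U^s\}.$$

This is Reznick's procedure for finding a largest mediated set. The sets decrease, are constant from $s=N+1$ on, and contain every $G$-mediated subset of $U^0$. If $z\in U^{N+1}$, then $U^{N+1}$ is itself $G$-mediated. By Lemma 2 and (4.2),

$$z\in U^{N+1}\iff z\in\operatorname{conv}V_G. \tag{4.8}$$

A point of $\mathcal B'$ is the midpoint of at most $N+1$ pairs that meet $\mathcal B'$, and of at most two pairs of vertices. So its membership in $U^{s+1}$ is an OR of at most $N+3$ ANDs of two memberships in $U^s$. Hence a monotone circuit with $O((N+1)^3)$ gates decides (4.8) from the indicator of $G$.

We reduce perfect matching to this decision. Put $k=\lfloor\sqrt K/2\rfloor$, $a=S/(2k)$, and $\eta=S/K$. Then $2k\eta\leqslant a$. By adding indices one at a time, choose disjoint sets of rows $I_1,\dots,I_k$ and disjoint sets of columns $J_1,\dots,J_k$ with

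$$a\leqslant\sum_{i\in I_s}r_i<a+\eta\leqslant\sum_{j\in J_t}c_j<a+2\eta\qquad(s,t\in\langle k\rangle).$$

This is possible because $k(a+2\eta)\leqslant S$. Let $I_0$ be the set of remaining rows. For $\Gamma\subseteq\langle k\rangle\times\langle k\rangle$ put

$$G=(I_0\times\langle n\rangle)\cup\bigcup_{(s,t)\in\Gamma}I_s\times J_t.$$

Suppose that $\Gamma$ has a perfect matching. The mass of each $I_s$ fits into the columns of the matched set $J_t$, and the rows of $I_0$ supply what the columns still lack. So $z\in\operatorname{conv}V_G$.

Suppose that $\Gamma$ has no perfect matching. By Hall's theorem, some $b\leqslant k$ of the row sets are joined to at most $b-1$ column sets. Since $ba>(b-1)(a+2\eta)$, their mass does not fit, and $z\notin\operatorname{conv}V_G$.

Each input of our circuit is now a constant or an edge indicator of $\Gamma$. After constants are eliminated, (F3) gives $2^{k^\delta}=O((N+1)^3)$. The theorem follows with $\varepsilon=\delta/3$. ∎

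For Theorem 3 we need bounds on the solution. Estimates of this kind are standard in the analysis of scaling algorithms; see Kalantari and Khachiyan (1996). Assume the hypotheses of the theorem, let $(x^*,y^*)$ and $B$ be as in (F1), and put

$$Z^*_{ij}=x_i^*y_j^*,\qquad\Lambda=(2|E|\kappa S)^{\ell+1}.$$

Every matrix $B'$ with row sums $r$ and column sums $c$ satisfies

$$\sum B'_{ij}\log Z^*_{ij}=0. \tag{4.9}$$

**LEMMA 4.** *For $(i,j)\in E$ we have $B_{ij}\geqslant1/\Lambda$ and $1/\Lambda\leqslant Z^*_{ij}\leqslant\Lambda$.*

*Proof.* The nonnegative matrices with support in $E$ and sums $r,c$ form a polytope with integral vertices and dimension less than $|E|$. By Carathéodory's theorem, some vertex $B'$ satisfies $B\geqslant B'/|E|$. So the entries of $B$ on $\operatorname{supp}B'$ are at least $1/|E|$.

Let $(i,j)\in E\setminus\operatorname{supp}B'$. There is a cycle in $E$ of length at most $2\ell$, with alternating edge classes $C^+$ and $C^-$, such that $(i,j)\in C^+$ and $C^-\subseteq\operatorname{supp}B'$. In general, decompose $B-B'$, which has zero row and column sums, into cycles along which its signs alternate. If $E$ is complete, use instead the $4$-cycle determined by nonzero entries of $B'$ in row $i$ and in column $j$.

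The entrywise quotient $B/A$ has equal products over $C^+$ and $C^-$, and all entries of $B$ are at most $S$. Hence $B_{ij}\geqslant(|E|\kappa S)^{-\ell}$. This bound also holds on $\operatorname{supp}B'$.

By (4.9), some $Z^*_{ij}$ with $(i,j)\in E$ is at least $1$. Also $(e,e)$ is feasible for Program I. So $1\leqslant v(A)\leqslant|E|\kappa$, and (F1) gives $B_{ij}/(\kappa S)\leqslant Z_{ij}^*\leqslant|E|\kappa$. ∎

*Proof of Theorem 3.* Let $h$ and $k$ be the least positive integers with

$$2^h\geqslant21\log\Lambda,\qquad 1.45^k\geqslant24\,\ell S\Lambda. \tag{4.10}$$

Since $|E|\leqslant S^2$, we have $h+k=O(\ell\log(2\kappa S))$. Fix a nonnegative integer matrix $B^0$ with support in $E$ and sums $r,c$. Fix also a maximal spanning forest of $E$, taking the first row and column if $E$ is complete. Its fundamental cycles have length at most $2\ell$.

*The program.* For each $(i,j)\in E$ we introduce variables $u,w_0,\dots,w_{k+h}$, and we show the superscript $ij$ only when it is needed. They are subject to

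$$w_{s+1}\geqslant w_s^2\quad(0\leqslant s<k+h),\qquad 0.95\leqslant w_s\leqslant1.05\quad(0\leqslant s\leqslant k), \tag{4.11}$$

$$w_{s+2}-5w_{s+1}\geqslant w_s^4-5w_s^2\qquad(0\leqslant s\leqslant k-2), \tag{4.12}$$

$$u\geqslant0,\qquad\begin{pmatrix}1-u/2&w_0-1/2\\ w_0-1/2&w_1-w_0/2\end{pmatrix}\succeq0. \tag{4.13}$$

For each fundamental cycle, and for both ways of naming its alternating classes $C^+$ and $C^-$, we require

$$\prod_{(i,j)\in C^+}w_0^{ij}\prod_{(i,j)\in C^-}u^{ij}\geqslant1. \tag{4.14}$$

Finally we require

$$\prod_{(i,j)\in E}\big(w_0^{ij}\big)^{B^0_{ij}}\geqslant1. \tag{4.15}$$

We put $Z_{ij}=w^{ij}_{k+h}$ and minimize $\sum_EA_{ij}Z_{ij}$.

*Size.* In terms of $a=w_s-0.95\geqslant0$, the right side of (4.12) is $a^4+3.8a^3+0.415a^2$ plus an affine function. The conditions $a_2\geqslant a^2$, $aa_3\geqslant a_2^2$ with $a_3\geqslant0$, and $a_4\geqslant a_2^2$ are matrix inequalities of order two. They force $a_b\geqslant a^b$ for $b=2,3,4$, and they allow equality. Since the coefficients are positive, (4.12) has a representation of bounded size.

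For (4.14) and (4.15) use the construction of Ben-Tal and Nemirovski (2001). Place the factors, with repetitions consecutive and padded by ones, at the leaves of a complete binary tree. Give each inner node a nonnegative variable whose square is at most the product of its children, and require the root to be at least one. A node whose leaves all carry the same variable, or all carry $1$, needs no constraint. This costs $O(\ell)$ for each instance of (4.14) and $O(|E|\log2S)$ for (4.15). The size and the coefficients are therefore as stated.

*A feasible point with value $v(A)$.* Put $w_s^{ij}=(Z_{ij}^*)^{2^{s-k-h}}$ and $u=1/w_0$. The bounds in (4.11) follow from Lemma 4 and (4.10). The squaring constraints, (4.12), and (4.14) hold with equality, and so does (4.15), by (4.9). The matrix in (4.13) has positive diagonal and zero determinant. Here $Z=Z^*$ on $E$, so the objective is $v(A)$.

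*Optimality.* Take any feasible point. For each edge put $\theta=\log w_0$ and $\sigma_s=w_{s+1}-w_s^2\geqslant0$. Let $\sigma^*$ be the largest value of $\sigma_0$ over all edges. We compare what the slacks $\sigma_0$ cost in the objective with what they gain in (4.14).

By (4.11) and (4.12),

$$\sigma_{s+1}\geqslant(5-w_{s+1}-w_s^2)\,\sigma_s\geqslant2.9\,\sigma_s\qquad(0\leqslant s\leqslant k-2).$$

Also $\log w_{k-1}\geqslant2^{k-1}\theta$ and $\log w_k-2\log w_{k-1}\geqslant\sigma_{k-1}/w_k$. Hence

$$\log w_k\geqslant2^k\theta+\frac{2.9^{k-1}}{1.05}\,\sigma_0\geqslant2^k\Big(\theta+\frac{1.45^k}4\,\sigma_0\Big).$$

With the last $h$ squaring constraints and (4.10), this gives

$$\log Z_{ij}\geqslant2^{k+h}\big(\theta^{ij}+6\ell S\Lambda\,\sigma_0^{ij}\big). \tag{4.16}$$

Next let $b=w_0-1/2>0$. By (4.13),

$$1-\frac u2\geqslant\frac{b^2}{w_0b+\sigma_0}\geqslant\frac b{w_0}-\frac{\sigma_0}{w_0^2}.$$

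Thus $uw_0\leqslant1+2\sigma_0/w_0\leqslant\exp(3\sigma^*)$. By (4.14), the alternating sum of $\theta$ around each fundamental cycle has absolute value at most $3\ell\sigma^*$.

The matrix $B-B^0$ has zero row and column sums. It is therefore a linear combination of the alternating $\pm1$ matrices of the fundamental cycles, and the coefficients are its entries outside the forest. Their absolute values add up to at most $2S$. Since (4.15) says that $\sum B^0_{ij}\theta^{ij}\geqslant0$, we obtain

$$\sum_EB_{ij}\theta^{ij}\geqslant-6\ell S\sigma^*. \tag{4.17}$$

Lemma 4 gives $\sum_E B_{ij}\sigma_0^{ij}\geqslant\sigma^*/\Lambda$. So (4.16) and (4.17) imply $\sum_E B_{ij}\log Z_{ij}\geqslant0$. By (F1), the inequality of the arithmetic and geometric means, and (4.9),

$$\sum_EA_{ij}Z_{ij}=v(A)\sum_E\frac{B_{ij}}S\,\frac{Z_{ij}}{Z^*_{ij}}\geqslant v(A)\prod_E\Big(\frac{Z_{ij}}{Z_{ij}^*}\Big)^{B_{ij}/S}\geqslant v(A).$$

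Equality throughout forces the ratios $Z_{ij}/Z^*_{ij}$ to be equal, with common value $1$. Hence the minimum is $v(A)$, and every optimal solution has $Z=Z^*$ on $E$. The formula for the scaling is (F1). ∎

## APPENDIX

We prove here two general facts in the forms used above. The first is the duality argument behind the factorization theorem of Gouveia, Parrilo, and Thomas (2013).

**THEOREM A.1.** *Let $L$ be an affine map from a finite-dimensional affine space to the symmetric matrices of order $N$, and let $\mathcal S=\{w:L(w)\succeq0\}$ be nonempty. If an affine function $\varphi$ has finite infimum $\alpha$ on $\mathcal S$, then there is $M\succeq0$ such that $\varphi-\alpha=M\bullet L$ on $\mathcal S$.*

*Proof.* Let $w_0$ be a relative interior point of $\mathcal S$. If $L(w_0)\xi=0$, then the affine function $\xi^TL\xi$ is nonnegative on $\mathcal S$ and vanishes at $w_0$, so it vanishes on $\mathcal S$. Hence $L\xi=0$ on $\mathcal S$ and on its affine hull.

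Restrict $L$ to this affine hull and compress it to the range of $L(w_0)$. The resulting inequality still defines $\mathcal S$, and it is strictly feasible. The conic duality theorem (Ben-Tal and Nemirovski 2001) gives an optimal dual matrix with no duality gap. Extend this matrix by zero to obtain $M$. ∎

The second fact is a form of the Newton polygon argument. We use two standard properties of a semialgebraic function of $d$ variables: it satisfies a nonzero polynomial equation, and it is continuous outside the zero set of a nonzero polynomial. See Bochnak, Coste, and Roy (1998).

**THEOREM A.2.** *Let $g$ be a semialgebraic function on the positive orthant of $R^d$, and let $\omega$ have coordinates linearly independent over $\mathbb Q$. Then one of the following holds.*

(a) *For every $\zeta\gg0$, $g(\tau^\omega\zeta)=0$ for all large $\tau$.*

(b) *There are $\gamma\in\mathbb Q^d$ and $b\ne0$ such that $\tau^{-\omega^T\gamma}g(\tau^\omega\zeta)\to b\,\zeta^\gamma$ as $\tau\to\infty$, for every $\zeta\gg0$.*

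*Proof.* Let $W$ be a compact box in the positive orthant containing $e$. Consider $u=\tau^\omega\zeta$ as $(\tau,\zeta)$ ranges over the connected set $[\tau_0,\infty)\times W$, where $\tau_0$ is enlarged as needed.

The ratio of two distinct monomials in $u$ with rational exponents tends to $0$ or $\infty$, uniformly on $W$. Hence every nonzero polynomial is asymptotic to one of its terms, and eventually has constant nonzero sign. It follows that $g(u)$ is continuous in $(\tau,\zeta)$. As the zero set of $g$ is semialgebraic, it also follows that $g(u)$ vanishes either everywhere or nowhere on this set.

Suppose that it vanishes nowhere. Take an equation $\sum_jP_j(u)g(u)^j=0$, listing only the nonzero polynomials $P_j$, and write $P_j(u)=(b_j+o(1))u^{\gamma_j}$ with $b_j\neq0$. At each point, the two terms of largest absolute value in this equation are within a bounded factor of each other. So there is a constant $D$ such that, at each point,

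$$1/D\leqslant|g(u)|/u^\gamma\leqslant D$$

for one of the finitely many vectors $\gamma=(\gamma_i-\gamma_j)/(j-i)$. For large $\tau_0$, distinct vectors $\gamma$ define disjoint closed sets of pairs $(\tau,\zeta)$. By connectedness, one $\gamma$ serves everywhere.

Put $\psi=g(u)/u^\gamma$, and divide the equation by the dominant monomial among the $u^{\gamma_j+j\gamma}$. We find that $P(\psi)\to0$ uniformly, for a nonzero polynomial $P$ in one variable. By continuity and connectedness, $\psi$ tends uniformly to a single root $b$ of $P$, and $|b|\geqslant1/D$.

The alternative that holds, and the pair $(\gamma,b)$, are determined at $\zeta=e$. They are therefore independent of $W$. ∎
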